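\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\oW}{\overline{W}}
\newcommand{\uW}{\underline{W}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Game Representation for\\
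Integral-Partial Differential Equations of Isaacs' Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
We give a short proof of the theorem of Buckdahn, Hu and Li on zero-sum
stochastic differential games with jumps whose cost is given by a backward
stochastic differential equation. The assumptions are theirs: compact control
sets, Lipschitz coefficients, and a driver which is monotone in the jump term.
The theorem says that the lower and the upper value are deterministic, obey the
dynamic programming principle, and are the unique viscosity solutions of the two
Isaacs equations. We enclose the a priori random value between two numbers, the
levels which the players can guarantee almost surely. These bounds yield a
subsolution and a supersolution, so that all the assertions follow from one
comparison theorem, which we prove in full. Uniqueness holds among functions of
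linear growth. It holds among functions of polynomial growth if the Lipschitz and
growth constants of the jump coefficient are bounded, and in the larger class of
Barles, Buckdahn and Pardoux if the jump coefficient itself is bounded. The last
restriction is used in the original proof but is missing from the original
statement; an example shows that it cannot be dropped.

\section{Introduction}

This paper is about two-player zero-sum stochastic differential games driven by a
Brownian motion and a Poisson random measure. For Brownian noise, the link between
such games and viscosity solutions of Isaacs equations goes back to Fleming and
Souganidis~\cite{FS}. Biswas~\cite{Bis} added jumps. Buckdahn and Li~\cite{BL}
treated costs defined by a backward stochastic differential equation (BSDE), with
controls that may depend on what happened before the game started. Buckdahn, Hu
and Li~\cite{BHL} combined the two extensions. In their setting the lower value
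$W(t,x)$ is by definition a random variable. Their main result is that $W$ is a
deterministic continuous function, satisfies the dynamic programming principle
(DPP), and is the unique viscosity solution of the lower Isaacs equation. The same
is true of the upper value.

The proof in~\cite{BHL} has five stages. Invariance under transformations of the
two-sided Wiener--Poisson space and a zero-one law show that $W$ is deterministic.
The DPP is then obtained by selecting nearly optimal elements in the essential
extrema. Continuity in time comes next. The viscosity inequalities follow from a
chain of auxiliary BSDEs. Uniqueness, finally, rests on~\cite{BBP} and on the
nonlocal Jensen--Ishii lemma of Barles and Imbert~\cite{BI}. This plan is still in
use; see Luo, Wei and Wen~\cite{LWW}.

We show that the last stage, which is needed in any case, can do most of the work
of the others. Let $\oW(t,x)$ be the infimum of the \emph{constants} below which
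Player~II can keep the cost almost surely. Let $\uW(t,x)$ be the supremum of the
constants which Player~I can reach almost surely against each strategy. These are
numbers, and $\uW\le W\le\oW$. An almost sure guarantee remains valid on every
event, so guarantees can be pasted together at a later time without any selection
argument. One linearization formula for BSDEs then shows that the upper envelope
of $\oW$ is a subsolution and the lower envelope of $\uW$ a supersolution. By
comparison the two coincide. This proves at once that $W$ is deterministic,
continuous and a solution, and the DPP follows from uniqueness. No transformation
of the probability space, zero-one law or estimate of the time regularity of $W$
is needed. We also prove the comparison theorem directly. Besides standard
stochastic calculus, we quote only the well-posedness of Lipschitz SDEs and BSDEs
and Alexandrov's theorem on convex functions.

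Our main result, Theorem~\ref{main}, holds under the hypotheses of~\cite{BHL}, and
the terminal cost need only be continuous with linear growth. Two statements
of~\cite{BHL} (we refer throughout to the version of April 2010) are false as
printed, as we show in the Appendix. First, Theorem~5.1 there asserts uniqueness
in a class $\Theta$ of functions growing like $\exp(A\log^2|x|)$. Its proof uses
that the jump coefficient $\gamma$ is bounded, which is not among the hypotheses.
We prove uniqueness in $\Theta$ for bounded $\gamma$. For unbounded $\gamma$ we
prove it for linear growth and, under a condition implied by (H4.1) of~\cite{BHL},
for polynomial growth. Second, the auxiliary global Lipschitz estimate for $W$ can
fail when the weight $l$ in the driver depends on the state. We do not use it; see
Remark~\ref{reg}.

Several ideas are borrowed. The closest work in spirit is the stochastic Perron
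method of S\^{\i}rbu~\cite{Sir}, for games without jumps, with an expected payoff
and feedback strategies. There too the value is enclosed between a subsolution and
a supersolution, and the DPP is a by-product. The DPP also comes after the
equation in~\cite{FS}, in \'Swi\k{e}ch~\cite{Sw} and, with jumps, in Koike and
\'Swi\k{e}ch~\cite{KS}. Dynamic programming inequalities against test functions
are due to Bouchard and Touzi~\cite{BT}; see Bayraktar and Yao~\cite{BY} for games
with BSDE costs. Almost sure guarantees are familiar from stochastic target
games~\cite{BN}, and we concatenate strategies as in~\cite{BL,BHL}. The
linearization of BSDEs is classical~\cite{EPQ,BBP}. The comparison proof follows
Jensen's method~\cite{Jen,CIL}, with a barrier adapted from~\cite{BBP}. Like Della
Corte, Fuchs, Kraaij and Nendel~\cite{DFKN}, we handle the nonlocal terms with
test functions instead of limiting jets. What we add is the use of almost sure
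guarantees to remove the randomness of the value, and a comparison proof that
covers semicontinuous functions under the present hypotheses.

Section~2 contains the linearization formula. Section~3 introduces the game and
the two bounds. In Section~4 we state the main theorem and prove the viscosity
inequalities for the bounds. Section~5 gives the comparison theorem and completes
the proof. The Appendix contains the two counterexamples.

\section{Preliminaries}

Let $E=\R^\ell\setminus\{0\}$, and let $\lambda$ be a measure on $E$ with
$\int_E(1\wedge|e|^2)\lambda(de)<\infty$. On a complete probability space we are
given a $d$-dimensional Brownian motion $B$, a Poisson random measure $\mu$ on
$\R_+\times E$ with intensity $dt\,\lambda(de)$, and a $\sigma$-field $\F_0$, all
three independent. They generate the augmented filtration $(\F_t)$. The space
of~\cite{BHL} is the case where $\F_0$ is generated by the noise at negative
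times. We write $\tilde\mu$ for the compensated measure, $\E_t$ for
$\E[\,\cdot\,|\F_t]$, $\|\cdot\|$ for the norm of $L^2(\lambda)$, and
$\jb{x}=(1+|x|^2)^{1/2}$. The horizon $T>0$ is fixed. Positive constants $c,C$ may
change from line to line and never depend on the controls.

As usual, $\mathcal S^2$ consists of the adapted c\`adl\`ag $Y$ with
$\E\sup_r|Y_r|^2<\infty$, while $\mathcal H^2$ and $\mathcal K^2$ consist of the
predictable $Z$ and $K$ with $\E\int|Z_r|^2dr<\infty$ and
$\E\int\|K_r\|^2dr<\infty$, up to equality $dr\,dP$-a.e. We consider drivers
\[
g(r,y,z,k)=g_0\Big(r,y,z,\int_Ek(e)l_r(e)\lambda(de)\Big),\qquad
0\le l_r(e)\le L(1\wedge|e|).
\]
Here $g_0$ and $l$ are predictable, $g_0(\cdot,0,0,0)\in\mathcal H^2$, and $g_0$
is $L$-Lipschitz in each of its last three arguments and non-decreasing in the
last one. For $t\le s\le T$ and $\xi\in L^2(\F_s)$, the BSDE
\begin{equation}\label{bsde}
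-dY_r=g(r,Y_r,Z_r,K_r)\,dr-Z_r\,dB_r-\int_EK_r(e)\tilde\mu(dr,de),\qquad Y_s=\xi,
\end{equation}
has a unique solution in $\mathcal S^2\times\mathcal H^2\times\mathcal K^2$ on
$[t,s]$ (see~\cite{TL,BBP}), and the usual a priori estimate gives
\begin{equation}\label{apriori}
\E_t\int_t^s\|K_r\|^2dr\le C\,\E_t\Big[\xi^2+\int_t^sg(r,0,0,0)^2dr\Big].
\end{equation}

\begin{lemma}\label{lin}
Let $(Y,Z,K)$ solve \eqref{bsde}. Let $(Y',Z',K')$ solve the BSDE with terminal
value $\xi'\in L^2(\F_s)$ and driver $g-F$, where $F\in\mathcal H^2$. Then there
is a positive process $\Gamma$ such that
\begin{equation}\label{formula}
Y_t-Y'_t=\E_t\Big[\Gamma_s(\xi-\xi')+\int_t^s\Gamma_rF_r\,dr\Big],\qquad
\E_t\Gamma_r\ge c,\qquad \E_t\sup_r\Gamma_r^4\le C .
\end{equation}
The constants depend only on $L$, $\lambda$ and $T$.
\end{lemma}

\begin{proof}
Let $(\hat Y,\hat Z,\hat K)$ be the difference of the two solutions. Difference
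quotients of $g_0$ give predictable processes $a^1,a^2,a^3$, bounded by $L$ and
with $a^3\ge0$, such that
\[
g(r,Y_r,Z_r,K_r)-g(r,Y'_r,Z'_r,K'_r)
=a^1_r\hat Y_r+a^2_r\cdot\hat Z_r+a^3_r\int_E\hat K_rl_r\,d\lambda .
\]
Let $\Gamma_t=1$ and
$d\Gamma_r=\Gamma_{r-}\big(a^1_rdr+a^2_rdB_r+\int_Ea^3_rl_r(e)\tilde\mu(dr,de)\big)$.
Since $a^3l\ge0$, the process $\Gamma$ is positive. Since $1\wedge|e|$ lies in
$L^2(\lambda)\cap L^4(\lambda)$, the standard moment estimate for linear SDEs
gives the last bound in \eqref{formula}. Moreover $\Gamma_r\exp(-\int_t^ra^1)$ is
a martingale, so $\E_t\Gamma_r\ge e^{-LT}$. By the product rule,
$\Gamma_r\hat Y_r+\int_t^r\Gamma F$ is a local martingale. Its supremum is
integrable, so it is a martingale.
\end{proof}

\section{Stochastic differential games with jumps: two bounds for the value}

Let $U$ and $V$ be compact metric spaces. The sets $\cU_{t,s}$ and $\cV_{t,s}$ of
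controls consist of the predictable processes on $[t,s]$ with values in $U$ and
$V$. The sign $\equiv$ means equality $dr\,dP$-a.e. The coefficients
$b(t,x,u,v)\in\R^n$, $\sigma(t,x,u,v)\in\R^{n\times d}$,
$\gamma(t,x,u,v,e)\in\R^n$ and the real functions $f(t,x,y,z,k,u,v)$, $l(x,e)$,
$\Phi(x)$ are Borel. We assume throughout:
\begin{itemize}
\item[(H1)] $b,\sigma,\gamma$ are continuous in $(t,u,v)$, and $b,\sigma$ are
$L$-Lipschitz in $x$. For some $\rho\in L^2(\lambda)$, the function $\gamma$ is
$\rho(e)$-Lipschitz in $x$ and $|\gamma(t,0,u,v,e)|\le\rho(e)$.
\item[(H2)] $f$ is continuous in $(t,u,v)$, $L$-Lipschitz in each of $x,y,z,k$,
and non-decreasing in $k\in\R$. We have $0\le l(x,e)\le L(1\wedge|e|)$, and $l$ is
$L(1\wedge|e|)$-Lipschitz in $x$. The function $\Phi$ is continuous and
$|\Phi(x)|\le C\jb x$.
\end{itemize}
These are (H3.1) and (H3.2) of~\cite{BHL}, except that $\Phi$ need not be
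Lipschitz.

For $\zeta\in L^2(\F_t;\R^n)$ and controls $u,v$, let $X=X^{t,\zeta;u,v}$ solve
\[
dX_r=b(r,X_r,u_r,v_r)dr+\sigma(r,X_r,u_r,v_r)dB_r
+\int_E\gamma(r,X_{r-},u_r,v_r,e)\tilde\mu(dr,de),\qquad X_t=\zeta .
\]
Up to any stopping time, $X$ depends only on the controls up to that time. Let
$X'=X^{t,\zeta';u',v'}$, where $(u,v)\equiv(u',v')$ on $[t,T]\times A$ for some
$A\in\F_t$. Gronwall's lemma gives the standard estimates
\begin{equation}\label{sde}
\E_t|X_r-\zeta|^2\le C\jb\zeta^2(r-t),\qquad
\mathbf 1_A\,\E_t|X_r-X'_r|^2\le C|\zeta-\zeta'|^2 .
\end{equation}
Peng's backward semigroup $G^{t,\zeta;u,v}_{t,s}[\xi]$ is the value $Y_t$ in
\eqref{bsde} for the driver
\[
g(r,y,z,k)=f\Big(r,X_{r-},y,z,\int_Ek(e)l(X_{r-},e)\lambda(de),u_r,v_r\Big).
\]
The cost functional is $J(t,\zeta;u,v)=G^{t,\zeta;u,v}_{t,T}[\Phi(X_T)]$.
Uniqueness for the two equations gives
\begin{equation}\label{flow}
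J(t,\zeta;u,v)=G^{t,\zeta;u,v}_{t,s}\big[J(s,X_s;u,v)\big],
\end{equation}
and Lemma~\ref{lin} with $F=0$ shows that, for constants $\eps\ge0$,
\begin{equation}\label{mono}
\xi\le\xi'+\eps\quad\Longrightarrow\quad
G^{t,\zeta;u,v}_{t,s}[\xi]\le G^{t,\zeta;u,v}_{t,s}[\xi']+C\eps .
\end{equation}

\begin{lemma}\label{cost}
{\rm(i)} $|J(t,x;u,v)|\le C\jb x$ a.s.

{\rm(ii)} As $(t,x)\to(T,x_0)$, $J(t,x;u,v)\to\Phi(x_0)$ in $L^\infty$, uniformly
in the controls.

{\rm(iii)} For each $\eps>0$ there is a countable Borel partition $(O_i)$ of
$\R^n$ with the following property. If $A\in\F_t$ and $(u,v)\equiv(u',v')$ on
$[t,T]\times A$, then for each $i$
\[
|J(t,\zeta;u,v)-J(t,\zeta';u',v')|\le\eps\quad\text{a.s. on }
A\cap\{\zeta\in O_i,\ \zeta'\in O_i\}.
\]
\end{lemma}

\begin{proof}
As $\Phi$ has linear growth and is uniformly continuous on balls, for each
$\kappa>0$ there is $C_\kappa$ with
$|\Phi(x)-\Phi(x')|\le\kappa(\jb x^{3/2}+\jb{x'}^{3/2})+C_\kappa|x-x'|$. By
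H\"older's inequality, any $\Gamma$ from Lemma~\ref{lin} and any square integrable
random vectors $\xi,\xi'$ satisfy
\begin{equation}\label{Phi}
\E_t\big[\Gamma_T|\Phi(\xi)-\Phi(\xi')|\big]\le
C\kappa\big(\E_t[\jb\xi^2+\jb{\xi'}^2]\big)^{3/4}
+C_\kappa\big(\E_t|\xi-\xi'|^2\big)^{1/2}.
\end{equation}
Lemma~\ref{lin} applies to a constant $Y'=m$, with $Z'=K'=0$ and
$F_r=g(r,m,0,0)$. In view of \eqref{sde}, the choice $m=0$ gives (i). For
$m=\Phi(x_0)$ and $|x-x_0|\le1$ we get from \eqref{Phi} that
$|J-\Phi(x_0)|\le C\kappa+C_\kappa(|x-x_0|+\sqrt{T-t})$, with constants depending
on $x_0$. This gives (ii).

For (iii), let $g'$ and $(Y',Z',K')$ be the driver and the solution which define
$J(t,\zeta';u',v')$. Apply Lemma~\ref{lin} with $F_r=(g-g')(r,Y'_r,Z'_r,K'_r)$. On
$A$,
\[
|F_r|\le C|X_r-X'_r|+C\big(1\wedge|X_r-X'_r|\big)\|K'_r\| .
\]
For the last term use H\"older's inequality with exponents $4,4,2$, the inequality
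$(1\wedge a)^4\le a^2$, and \eqref{apriori}. With \eqref{sde} and \eqref{Phi}, the
difference of the two costs on $A$ is at most
\[
C\kappa(\jb\zeta+\jb{\zeta'})^{3/2}+C_\kappa|\zeta-\zeta'|
+C\jb{\zeta'}|\zeta-\zeta'|^{1/2}.
\]
On each shell $\{j\le|x|<j+1\}$ choose $\kappa$ small, and then cut the shell into
finitely many pieces of sufficiently small diameter.
\end{proof}

\begin{definition}
A strategy of Player~II on $[t,s]$ is a map $\beta:\cU_{t,s}\to\cV_{t,s}$ which is
nonanticipative: if $S$ is a stopping time with values in $[t,s]$ and
$u\equiv u'$ on $[\![t,S]\!]$, then $\beta(u)\equiv\beta(u')$ on $[\![t,S]\!]$.
These maps form the set $\cB_{t,s}$. The set $\mathcal A_{t,s}$ of strategies of
Player~I is defined symmetrically.
\end{definition}

The lower and the upper value are the random variables
\[
W(t,x)=\essinf_{\beta\in\cB_{t,T}}\esssup_{u\in\cU_{t,T}}J(t,x;u,\beta(u)),\qquad
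W^+(t,x)=\esssup_{\alpha\in\mathcal A_{t,T}}\essinf_{v\in\cV_{t,T}}J(t,x;\alpha(v),v).
\]
In place of $W$ we study the numbers
\begin{align*}
\oW(t,x)&=\inf\{m\in\R:\ \exists\beta\in\cB_{t,T}\ \forall u\in\cU_{t,T},\quad
J(t,x;u,\beta(u))\le m\ \text{a.s.}\},\\
\uW(t,x)&=\sup\{m\in\R:\ \forall\beta\in\cB_{t,T}\ \exists u\in\cU_{t,T},\quad
J(t,x;u,\beta(u))\ge m\ \text{a.s.}\}.
\end{align*}
At $t=T$ all four quantities equal $\Phi(x)$. Directly from the definitions,
\begin{equation}\label{sandwich}
\uW(t,x)\le W(t,x)\le\oW(t,x)\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{paste}
Let $t<s<T$, $x\in\R^n$, $m\in\R$, and let $\varphi$ be a continuous function on
$\R^n$ with linear growth.

{\rm(i)} Suppose that $\varphi\ge\oW(s,\cdot)$, and let $\psi:U\to V$ be Borel. If
$G^{t,x;u,\psi(u)}_{t,s}[\varphi(X_s^{t,x;u,\psi(u)})]\le m$ a.s. for every
$u\in\cU_{t,s}$, then $\oW(t,x)\le m$.

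{\rm(ii)} Suppose that $\varphi\le\uW(s,\cdot)$, and let $\bar u\in U$. If
$G^{t,x;\bar u,v}_{t,s}[\varphi(X_s^{t,x;\bar u,v})]\ge m$ a.s. for every
$v\in\cV_{t,s}$, then $\uW(t,x)\ge m$.
\end{lemma}

\begin{proof}
Fix $\eps>0$, the partition of Lemma~\ref{cost}(iii), and points $y_i\in O_i$. By
that lemma, $\oW(s,\cdot)$ and $\uW(s,\cdot)$ oscillate by at most $\eps$ on each
$O_i$.

(i) Choose $\beta_i\in\cB_{s,T}$ with $J(s,y_i;u,\beta_i(u))\le\oW(s,y_i)+\eps$
a.s. for all $u\in\cU_{s,T}$. For $u\in\cU_{t,T}$ put $X_s=X_s^{t,x;u,\psi(u)}$
and $A_i=\{X_s\in O_i\}$. Define $\beta(u)$ to be $\psi(u)$ on $[t,s]$ and
$\beta_i(u|_{[s,T]})$ on $(s,T]\times A_i$. This is a strategy. Indeed, if
$u\equiv u'$ on $[\![t,S]\!]$, then the two states at time $s$ agree on $\{S>s\}$,
and the two answers of each $\beta_i$ agree on $[\![s,S\vee s]\!]$. On $A_i$ we
have
\[
J(s,X_s;u,\beta(u))\le J(s,y_i;u,\beta_i(u))+\eps\le\oW(s,y_i)+2\eps
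\le\varphi(X_s)+3\eps .
\]
By \eqref{flow} and \eqref{mono}, $J(t,x;u,\beta(u))\le m+C\eps$ a.s. for all $u$.
Let $\eps\downarrow0$.

(ii) Let $\beta\in\cB_{t,T}$. For $u\in\cU_{s,T}$, let $\bar u\oplus u$ equal
$\bar u$ on $[t,s]$ and $u$ on $(s,T]$. Then
$v=\beta(\bar u\oplus u)|_{[t,s]}$ does not depend on $u$, and
$\beta'(u)=\beta(\bar u\oplus u)|_{[s,T]}$ defines an element of $\cB_{s,T}$.
Choose $u_i\in\cU_{s,T}$ with $J(s,y_i;u_i,\beta'(u_i))\ge\uW(s,y_i)-\eps$ a.s.
Put $X_s=X_s^{t,x;\bar u,v}$ and $A_i=\{X_s\in O_i\}$, and let $u=u_i$ on $A_i$.
Nonanticipativity, for the stopping time equal to $T$ on $A_i$ and to $s$
elsewhere, gives $\beta'(u)\equiv\beta'(u_i)$ on $[s,T]\times A_i$. Hence on $A_i$
\[
J(s,X_s;u,\beta'(u))\ge J(s,y_i;u_i,\beta'(u_i))-\eps\ge\varphi(X_s)-3\eps .
\]
By \eqref{flow} and \eqref{mono},
$J(t,x;\bar u\oplus u,\beta(\bar u\oplus u))\ge m-C\eps$ a.s. As $\beta$ and
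$\eps$ are arbitrary, $\uW(t,x)\ge m$.
\end{proof}

\section{Viscosity solutions of the Isaacs equations}

With $b,\sigma,\gamma$ evaluated at $(t,x,u,v)$, put
\begin{align*}
\mathcal L^{u,v}\varphi(t,x)&=\partial_t\varphi+b\cdot D\varphi
+\tfrac12\tr(\sigma\sigma^TD^2\varphi)
+\int_E\big(\varphi(t,x+\gamma)-\varphi-D\varphi\cdot\gamma\big)\lambda(de),\\
H^{u,v}\varphi(t,x)&=\mathcal L^{u,v}\varphi+f\Big(t,x,\varphi,D\varphi\,\sigma,
\int_E\big(\varphi(t,x+\gamma)-\varphi\big)l(x,e)\lambda(de),u,v\Big).
\end{align*}
Note that $H^{u,v}\varphi$ includes the time derivative, and that it is
non-decreasing in the values $\varphi(t,x+\gamma)$. Let
$H^-=\sup_u\inf_vH^{u,v}$ and $H^+=\inf_v\sup_uH^{u,v}$. The lower and the upper
Isaacs equation are
\begin{align}
H^-w&=0\ \text{ on }[0,T)\times\R^n,\qquad w(T,\cdot)=\Phi,\label{lower}\\
H^+w&=0\ \text{ on }[0,T)\times\R^n,\qquad w(T,\cdot)=\Phi.\label{upper}
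\end{align}
We say that $w:[0,T]\times\R^n\to\R$ has \emph{admissible growth} if one of the
following holds:
\begin{itemize}
\item[(G1)] $|w(t,x)|\le C\jb x$;
\item[(G2)] $\rho$ is bounded, and $|w(t,x)|\le C\jb x^p$ for some $p$;
\item[(G3)] $\gamma$ is bounded, and $|w(t,x)|\le C\exp(A\log^2\jb x)$ for some $A$.
\end{itemize}
The continuous functions with the growth in (G3) form the class $\Theta$
of~\cite{BBP,BHL}. In cases (G2) and (G3) the set
$\Lambda(t,x)=\{x+\gamma(t,x,u,v,e):u\in U,\,v\in V,\,e\in E\}$ is bounded.

Let $C^3_{l,b}$ be the set of $C^3$ functions on $[0,T]\times\R^n$ with bounded
derivatives of orders one to three. Let $H^{u,v}_\delta[\varphi,w]$ be the
expression $H^{u,v}\varphi$ with $\varphi(t,x+\gamma)$ replaced by $w(t,x+\gamma)$
for $|e|\ge\delta$, in both integrals.

\begin{definition}\label{visc}
An upper semicontinuous function $w$ of admissible growth is a viscosity
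subsolution of $H^-w=0$ if
\[
\sup_u\inf_vH^{u,v}_\delta[\varphi,w](t,x)\ge0
\]
whenever $t<T$, $\delta>0$, $\varphi\in C^3_{l,b}$, $\varphi(t,x)=w(t,x)$, and
$\varphi\ge w$ both near $(t,x)$ and at the points $(t,x+\gamma(t,x,u,v,e))$ with
$|e|<\delta$. Supersolutions are lower semicontinuous and are defined by reversing
the inequalities. A viscosity solution of \eqref{lower} is a subsolution and a
supersolution which equals $\Phi$ at time $T$. The definitions for $H^+$ are
analogous.
\end{definition}

\begin{remark}
This is Definition~4.1 of~\cite{BHL}, with the extent of the local extremum made
explicit. It has to cover the points at which $\varphi$ is evaluated, since
otherwise $\varphi$ could be changed there at will. For functions of linear growth
one may equally well use global extrema only, as the proof of Lemma~\ref{test}
shows.
\end{remark}

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}.
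\begin{itemize}
\item[\rm(i)] Each $W(t,x)$ is a.s. constant. The resulting function $W$ is
continuous and has linear growth.
\item[\rm(ii)] $W$ is a viscosity solution of \eqref{lower}, and it is the only
one that satisfies {\rm(G1)}, {\rm(G2)} or {\rm(G3)}.
\item[\rm(iii)] For $0\le t<s\le T$ and $x\in\R^n$,
\[
W(t,x)=\essinf_{\beta\in\cB_{t,s}}\esssup_{u\in\cU_{t,s}}
G^{t,x;u,\beta(u)}_{t,s}\big[W(s,X_s^{t,x;u,\beta(u)})\big].
\]
\item[\rm(iv)] The corresponding statements hold for $W^+$ and \eqref{upper}. If
Isaacs' condition holds, that is, $H^-\varphi=H^+\varphi$ for all
$\varphi\in C^3_{l,b}$, then $W=W^+$.
\end{itemize}
\end{theorem}

The proof is completed in Section~5. The game calls for smooth test functions and
the comparison argument for rough ones, so we first show that the choice does not
matter.

Let $t<T$. A \emph{test function} for $w$ from above at $(t,x)$ is a continuous
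function $\varphi\ge w$ on $I\times\R^n$, where $I$ is a neighbourhood of $t$ in
$[0,T]$, with three properties: $\varphi(t,x)=w(t,x)$; $\varphi$ has a second
order Taylor expansion at $(t,x)$; and $|\varphi(t,y)|\le C\jb y^2$ for
$y\in\Lambda(t,x)$. The integrals in $H^{u,v}\varphi(t,x)$ then converge. We call
$\varphi$ \emph{smooth} if it is $C^\infty$ and, in case $w$ has linear growth,
$\varphi(r,y)=M\jb y$ for some $M\in\R$, all $r\in I$ and all $y$ outside a ball.
Test functions from below are defined in the same way.

\begin{lemma}\label{test}
Let $w$ be upper semicontinuous and of admissible growth. Consider the statements:
\begin{itemize}
\item[\rm(a)] $w$ is a viscosity subsolution of $H^-w=0$;
\item[\rm(b)] $H^-\varphi(t,x)\ge0$ whenever $\varphi$ is a smooth test function
from above at $(t,x)$;
\item[\rm(c)] $H^-\varphi(t,x)\ge0$ whenever $\varphi$ is a test function from
above at $(t,x)$.
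\end{itemize}
Then {\rm(a)$\Rightarrow$(b)$\Rightarrow$(c)}, and {\rm(c)$\Rightarrow$(a)} if $w$
is continuous. The same holds for supersolutions and for $H^+$.
\end{lemma}

\begin{proof}
All estimates are uniform in $(u,v)$, so it is enough to treat the stated case.

(a)$\Rightarrow$(b). If $w$ has linear growth, interpolate between $\varphi$ and
$M\jb y$ with a cut-off in time. This gives an element of $C^3_{l,b}$ which equals
$\varphi$ at times near $t$. Adding a large multiple of $\jb y$ away from time
$t$, we may even make it dominate $w$ everywhere. Otherwise $\Lambda(t,x)$ is
bounded, and we cut $\varphi$ off away from time $t$ and outside a large ball. In
both cases (a) applies, and $H_\delta^{u,v}[\varphi,w]\le H^{u,v}\varphi$ at
$(t,x)$.

(b)$\Rightarrow$(c). Let $\varphi$ be a test function and $\kappa>0$. We construct
three $C^\infty$ functions, on three regions of the variable $y$. On its region,
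each is $\ge w$ at times near $t$, and at time $t$ it is
$\le\varphi(t,y)+2\kappa|y-x|^2$ for $y\in\Lambda(t,x)$.
\begin{itemize}
\item On $\{|y-x|<r_0\}$, with $r_0$ small, take the second order Taylor
polynomial of $\varphi$ plus $\kappa(|r-t|^2+|y-x|^2)$.
\item On $\{|y-x|>R\}$, with $R>r_0$ large, take the function of $y$ that bounds
$|w|$ in (G1), if (G1) holds, and otherwise the one in (G2) or (G3). The upper
estimate holds in the first case because $\varphi\ge w\ge-C\jb y$. In the other
cases the region misses $\Lambda(t,x)$.
\item On $\{r_0/2<|y-x|<2R\}$ take a $C^\infty$ function of $y$ which lies
strictly between $\varphi(t,y)$ and $\varphi(t,y)+\kappa r_0^2/2$ for
$|y-x|\le2R$.
\end{itemize}
A partition of unity in $y$ glues them to a smooth test function $\hat\varphi$
with the same two bounds. At $(t,x)$ it has the same first derivatives as
$\varphi$, and $D^2\hat\varphi=D^2\varphi+2\kappa\,\mathrm{Id}$. Hence
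$0\le H^-\hat\varphi(t,x)\le H^-\varphi(t,x)+C\kappa$. Let $\kappa\downarrow0$.

(c)$\Rightarrow$(a). Let $\varphi,\delta$ be as in Definition~\ref{visc}. Let
$0\le\pi\le1$ be a continuous cut-off, equal to $1$ near $(t,x)$ and supported in
a small neighbourhood on which $\varphi\ge w$. Then
$\hat\varphi=w+\pi(\varphi-w)$ is a test function, and $\hat\varphi\le\varphi$
wherever $\varphi\ge w$. Therefore
\[
0\le H^-\hat\varphi(t,x)\le\sup_u\inf_vH_\delta^{u,v}[\varphi,w](t,x)
+C\lambda(\{|e|\ge\delta\})\sup\big(\pi(\varphi-w)\big).
\]
The last term tends to zero as the support of $\pi$ shrinks to $(t,x)$.
\end{proof}

A function with property (b) will be called a subsolution \emph{in the smooth
sense}, and likewise for supersolutions. Let $\oW^*$ be the upper semicontinuous
envelope of $\oW$, and $\uW_*$ the lower semicontinuous envelope of $\uW$.

\begin{proposition}\label{subsuper}
The functions $\oW^*$ and $\uW_*$ have linear growth and equal $\Phi$ at time $T$.
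In the smooth sense, $\oW^*$ is a subsolution and $\uW_*$ is a supersolution of
$H^-w=0$.
\end{proposition}

\begin{proof}
The first sentence follows from Lemma~\ref{cost}(i) and (ii). Let $\varphi$ be a
smooth test function at $(t,x)$ for one of the two functions, with $I$ a compact
interval. Put $F(r,y,u,v)=H^{u,v}\varphi(r,y)$. We have $|D\varphi|\le C$ and
$|D^2\varphi(r,y)|\le C/\jb y$, and so
\[
|\varphi(r,y+h)-\varphi(r,y)-D\varphi(r,y)\cdot h|\le C|h|^2/\jb y .
\]
(Use Taylor's formula if $|h|\le\jb y/2$, and the gradient bound otherwise.) Hence
$|F|\le C\jb y$, and $F$ is continuous by dominated convergence.

Let $t'<s$ belong to $I$, and let $X=X^{t',x';u,v}$. By It\^o's formula,
$Y'_r=\varphi(r,X_r)$ solves the BSDE with driver $g-F(r,X_r,u_r,v_r)$, where
$Z'=D\varphi\,\sigma$ and $K'_r=\varphi(r,X_{r-}+\gamma)-\varphi(r,X_{r-})$. Thus
Lemma~\ref{lin} gives
\begin{equation}\label{ito}
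G^{t',x';u,v}_{t',s}[\varphi(s,X_s)]
=\varphi(t',x')+\E_{t'}\int_{t'}^s\Gamma_rF(r,X_r,u_r,v_r)\,dr .
\end{equation}

Suppose that $\varphi$ tests $\oW^*$ from above and that
$H^-\varphi(t,x)<-2\theta<0$. Fix a dense sequence in $V$, and let $\psi(u)$ be
its first term $v$ with $F(t,x,u,v)<-2\theta$. The map $\psi$ is Borel. As $F$ is
continuous and has linear growth, we can shrink $I$ so that
\[
F(r,y,u,\psi(u))\le-\theta+C|y-x|\qquad\text{for all }r\in I,\ y\in\R^n,\ u\in U .
\]
Insert this in \eqref{ito}, and use \eqref{sde} and the bounds on $\Gamma$. For
$s<T$ and $|x'-x|\le1$, Lemma~\ref{paste}(i) yields
\[
\oW(t',x')\le\varphi(t',x')+(s-t')\big(-c\theta+C|x'-x|+C\sqrt{s-t'}\big).
\]
Fix $s>t$ and take the upper limit as $(t',x')\to(t,x)$. Since
$\oW^*(t,x)=\varphi(t,x)$, we obtain $c\theta\le C\sqrt{s-t}$. This is false for
$s$ close to $t$.

Suppose next that $\varphi$ tests $\uW_*$ from below and that
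$H^-\varphi(t,x)>2\theta>0$. Then some $\bar u\in U$ satisfies
$F(t,x,\bar u,v)>2\theta$ for all $v$. After shrinking $I$ we have
$F(r,y,\bar u,v)\ge\theta-C|y-x|$. Now \eqref{ito} and Lemma~\ref{paste}(ii) give
\[
\uW(t',x')\ge\varphi(t',x')+(s-t')\big(c\theta-C|x'-x|-C\sqrt{s-t'}\big),
\]
and the lower limit leads to the same contradiction.
\end{proof}

\section{The uniqueness theorem and the proof of the main result}

\begin{theorem}\label{comp}
Assume {\rm(H1)} and {\rm(H2)}. Let $w_1$ be an upper semicontinuous subsolution
and $w_2$ a lower semicontinuous supersolution of $H^-w=0$, in the viscosity sense
or in the smooth sense, both of admissible growth. If
$w_1(T,\cdot)\le w_2(T,\cdot)$, then $w_1\le w_2$ on $[0,T]\times\R^n$. The same
holds for $H^+$.
\end{theorem}

We need two lemmas. The first provides a barrier. Put
\[
\mathcal M^{u,v}\chi=\mathcal L^{u,v}\chi+L\Big(|\chi|+|D\chi\,\sigma|
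+\int_E|\chi(t,x+\gamma)-\chi|\,l(x,e)\lambda(de)\Big).
\]
Since $f$ is Lipschitz, we have for $\theta>0$
\begin{equation}\label{M}
H^{u,v}(\varphi+\theta\chi)\le H^{u,v}\varphi+\theta\mathcal M^{u,v}\chi,\qquad
H^{u,v}(\varphi-\theta\chi)\ge H^{u,v}\varphi-\theta\mathcal M^{u,v}\chi .
\end{equation}

\begin{lemma}\label{barrier}
Let $w_1,w_2$ satisfy the same one of {\rm(G1)--(G3)}. There is $h_0\in(0,1]$ with
the following property. For $T'\in(0,T]$ put $\tau=T'-h_0$ and
$I=(\tau,T']\cap[0,T]$. Then some $C^\infty$ function $\chi$ on $I\times\R^n$, of
quadratic growth in $x$ in case {\rm(G1)}, satisfies
\[
\chi\ge\frac{\jb x^2}{t-\tau},\qquad
|w_1|+|w_2|\le C\,\frac{t-\tau}{\jb x}\,\chi,\qquad
\mathcal M^{u,v}\chi\le-1\quad\text{for all }u,v .
\]
\end{lemma}

\begin{proof}
In cases (G1) and (G2) put $\psi=1$ and $\chi=\jb x^p/(t-\tau)$, with $p=2$ and
with $p$ large, respectively. In case (G3) take $A$ large and put
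\[
\psi(x)=(1+\log\jb x)^2,\qquad
\chi=\frac1{t-\tau}\exp\Big\{\Big(A+\frac{T'-t}{h_0}\Big)\psi(x)\Big\}.
\]
The first two inequalities are clear, and so is $\partial_t\chi\le-\psi\chi/h_0$.
For $y$ on the segment from $x$ to $x+\gamma$ we have, with $C$ independent of
$h_0$ and $T'$,
\[
\jb x\,|D\chi(t,x)|+\jb x^2|D^2\chi(t,y)|\le C\psi(x)\chi(t,x).
\]
In case (G1) this holds because $D^2\chi$ does not depend on $y$, and in case (G2)
because $\jb y\le C\jb x$. In case (G3), the coefficient of $\psi$ lies in
$[A,A+1]$, and $|D\psi|\le2\psi^{1/2}/\jb x\le2$, $|D^2\psi|\le C\psi/\jb x^2$.
As $|y-x|$ is bounded, the values of $\jb\cdot$, $\psi$ and $\chi$ at $y$ are
comparable to those at $x$, and the estimate follows. Now
$|b|+|\sigma|\le C\jb x$, $|\gamma|\le C\rho\jb x$ and Taylor's formula give
$\mathcal M^{u,v}\chi\le(C-1/h_0)\psi\chi$. Take $h_0=1/(C+1)$.
\end{proof}

The second lemma is a global form of Jensen's lemma. A function $\Psi$ on $\R^N$
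is semiconvex if $\Psi+\frac\nu2|\cdot|^2$ is convex for some $\nu>0$.
Alexandrov's theorem \cite[Theorem~A.2]{CIL} states that such a function has a
second order Taylor expansion at almost every point.

\begin{lemma}\label{jensen}
Let $\Psi$ be semiconvex, with $\Psi(P)\le C-c|P|^2$, and let $\eta>0$. The set of
points which maximize $P\mapsto\Psi(P)-q\cdot P$ over $\R^N$ for some
$|q|\le\eta$ is not a Lebesgue null set.
\end{lemma}

\begin{proof}
Every $q$ has a maximizer $P$, and then
\[
-\tfrac\nu2|h|^2\le\Psi(P+h)-\Psi(P)-q\cdot h\le0\qquad\text{for all }h .
\]
Indeed, the left inequality holds with some slope by convexity, and the right one
forces this slope to be $q$. Let $(P',q')$ be another such pair. Bound
$\Psi(P'+h)$ from above starting at $P$, and from below by going from $P$ to $P'$
and then to $P'+h$. This gives $(q'-q)\cdot h\le\frac\nu2(|h|^2+|P'-P|^2)$. With
$h=(q'-q)/\nu$ we get $|q'-q|\le\nu|P'-P|$. So $P\mapsto q$ is a Lipschitz map of
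our set onto a ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
By Lemma~\ref{test} we may use arbitrary test functions. The three growth bounds
are nested, so Lemma~\ref{barrier} applies. It suffices to show that $w_1\le w_2$
at time $T'$ implies $w_1\le w_2$ on $I\times\R^n$, because we can then go
backwards in steps of $h_0/2$. Below, $z$ and $\xi$ denote points of time-space.

\smallskip\noindent\emph{Step 1: the barrier.}
Suppose that $2\theta:=\sup_{I\times\R^n}(w_1-w_2)/\chi>0$. By
Lemma~\ref{barrier} the supremum is attained, at a point $z_0=(t_0,x_0)$. Put
$\bar w_1=w_1-\theta\chi$ and $\bar w_2=w_2+\theta\chi$. Then
$\bar w_1\le\bar w_2$, with equality at $z_0$ and strict inequality at time $T'$.
Both $\bar w_1$ and $-\bar w_2$ are at most $C-\theta\chi/2$. In particular, their
superlevel sets are compact subsets of $I\times\R^n$.

\smallskip\noindent\emph{Step 2: a point of twice differentiability.}
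For $0<\eta\le\eps\le1$ and $\xi\in\R^{1+n}$ let
\[
a_1(\xi)=\max_{z\in I\times\R^n}\Big\{\bar w_1(z)-\frac{|z-\xi|^2}{2\eta}\Big\},
\qquad
a_2(\xi)=\min_{z\in I\times\R^n}\Big\{\bar w_2(z)+\frac{|z-\xi|^2}{2\eta}\Big\}.
\]
From now on, constants do not depend on $\eps,\eta,u,v$. We write $o(1)$ for a
quantity $Q$ with $\lim_{\eps\to0}\limsup_{\eta\to0}\sup_{u,v}|Q|=0$. The
functions $a_1$ and $-a_2$ are semiconvex and at most $C-c|\xi|^2$; in particular
they have at most quadratic growth. Apply Lemma~\ref{jensen} to
\[
\Psi(t,x,y)=a_1(t,x)-a_2(t,y)-\frac{|x-y|^2}{2\eps}.
\]
By the theorems of Alexandrov and Fubini, there are $q=(q_0,q_1,q_2)$ with
$|q|\le\eta$ and a global maximizer $P=(t,x,y)$ of $\Psi(P)-q\cdot P$ such that
$a_1$ and $a_2$ have second order expansions at $\xi_1=(t,x)$ and $\xi_2=(t,y)$,
respectively. Let $z_i=(t_i,x_i)$ attain the extremum in $a_i(\xi_i)$.

Since $\Psi(t_0,x_0,x_0)\ge0$, we have $|P|\le C$ and $\Psi(P)\ge-C\eta$, that is,
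\begin{equation}\label{pen}
\frac{|z_1-\xi_1|^2+|z_2-\xi_2|^2}{2\eta}+\frac{|x-y|^2}{2\eps}
\le\bar w_1(z_1)-\bar w_2(z_2)+C\eta .
\end{equation}
Hence the numbers $\bar w_i(z_i)$ and $a_i(\xi_i)$ are bounded, the $z_i$ stay in
a fixed compact subset of $I\times\R^n$, and $|z_i-\xi_i|\le C\sqrt\eta$,
$|x-y|\le C\sqrt\eps$. Along any sequence $(\eps,\eta)\to0$ for which $z_1$
converges, $z_2$ has the same limit $\bar z$. By semicontinuity, the upper limit
of the right side of \eqref{pen} is at most $(\bar w_1-\bar w_2)(\bar z)\le0$. So
both sides tend to zero, and $\bar w_1(\bar z)=\bar w_2(\bar z)$. Consequently
$t_1,t_2<T'$ for small $\eps$, and
\begin{equation}\label{small}
|x-y|^2/\eps=o(1),\qquad \bar w_1(z_1)-\bar w_2(z_2)=o(1).
\end{equation}

Put $\varphi_i(z)=\bar w_i(z_i)+a_i(\xi_i+z-z_i)-a_i(\xi_i)$. The definition of
$a_i$ gives $\varphi_1\ge\bar w_1$ and $\varphi_2\le\bar w_2$. Thus
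$\varphi_1+\theta\chi$ tests $w_1$ from above at $z_1$, and $\varphi_2-\theta\chi$
tests $w_2$ from below at $z_2$. By \eqref{M}, $H^-\varphi_1(z_1)\ge\theta$ and
$H^-\varphi_2(z_2)\le-\theta$. Therefore
\begin{equation}\label{gap}
2\theta\le\sup_{u,v}\big\{H^{u,v}\varphi_1(z_1)-H^{u,v}\varphi_2(z_2)\big\}.
\end{equation}
The equation with $H^+$ leads to the same inequality. We show that the right side
is at most $o(1)$.

\smallskip\noindent\emph{Step 3: the linear terms.}
Let $p_i=Da_i(\xi_i)$ and $\delta_i(h)=a_i(\xi_i+(0,h))-a_i(\xi_i)$ for
$h\in\R^n$. The maximality of $P$ gives
\[
\partial_ta_1(\xi_1)-\partial_ta_2(\xi_2)=q_0,\qquad
p_1=\frac{x-y}\eps+q_1,\qquad p_2=\frac{x-y}\eps-q_2,
\]
and
\begin{equation}\label{key}
\big(\delta_1(h)-p_1\cdot h\big)-\big(\delta_2(h')-p_2\cdot h'\big)
\le\frac{|h-h'|^2}{2\eps}\qquad\text{for all }h,h'\in\R^n .
\end{equation}
Write $b_i,\sigma_i,\gamma_i,l_i$ for the coefficients at $(t_i,x_i,u,v)$. They
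are Lipschitz in space and uniformly continuous on compact sets; for $\gamma$ this
is meant in $L^2(\lambda)$ and follows by dominated convergence. So \eqref{small}
and $|z_i-\xi_i|\le C\sqrt\eta$ give
\begin{equation}\label{coef}
|x_1-x_2|+|b_1-b_2|+|\sigma_1-\sigma_2|+\|\gamma_1-\gamma_2\|=o(1)\sqrt\eps .
\end{equation}
As $|p_i|\le C/\sqrt\eps$ and $|p_1-p_2|\le2\eta$, it follows that
\begin{equation}\label{first}
|p_1\cdot b_1-p_2\cdot b_2|+|p_1\sigma_1-p_2\sigma_2|
+\|p_1\cdot\gamma_1-p_2\cdot\gamma_2\|=o(1).
\end{equation}
Expanding \eqref{key} at $h=h'=0$, we get
$D^2a_1(\xi_1)h\cdot h-D^2a_2(\xi_2)h'\cdot h'\le|h-h'|^2/\eps$. Apply this to
corresponding columns of $\sigma_1$ and $\sigma_2$, and apply \eqref{key} itself
to $(\gamma_1,\gamma_2)$. The result is
\[
\mathcal L^{u,v}\varphi_1(z_1)-\mathcal L^{u,v}\varphi_2(z_2)
\le q_0+p_1\cdot b_1-p_2\cdot b_2
+\frac{|\sigma_1-\sigma_2|^2+\|\gamma_1-\gamma_2\|^2}{2\eps}=o(1).
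\]

\smallskip\noindent\emph{Step 4: the term containing $f$.}
Its nonlocal arguments are $k_i=\int_E\delta_i(\gamma_i)l_i\,d\lambda$. We have
$\delta_1(h)\le C|h|/\sqrt\eps$. For $|h|\le\sqrt\eps$ this follows from
\eqref{key} with $h'=0$, and otherwise from $\delta_1\le C$. In the same way
$\delta_2(h)\ge-C|h|/\sqrt\eps$. Hence $\delta_1(\gamma_1)\le N$ and
$\delta_2(\gamma_2)\ge-N$ for a function $N(e)=C\rho(e)/\sqrt\eps$. Put
$\delta_0=\delta_2(\gamma_2)\wedge N$. Then $|\delta_0|\le N$, and by \eqref{key}
\[
\delta_1(\gamma_1)\le\delta_0+|p_1\cdot\gamma_1-p_2\cdot\gamma_2|
+\frac{|\gamma_1-\gamma_2|^2}{2\eps}.
\]
The number $k=\int_E\delta_0l_2\,d\lambda$ satisfies $k\le k_2$ and
$|k|\le C/\sqrt\eps$. By \eqref{coef} and \eqref{first},
\[
k_1\le\int_E\delta_0l_1\,d\lambda+o(1)\le k+\frac{C|x_1-x_2|}{\sqrt\eps}+o(1)=k+o(1).
\]
Now use that $f$ is Lipschitz and non-decreasing in $k$, together with
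\eqref{small}, \eqref{coef} and \eqref{first}. The difference of the two $f$-terms
in \eqref{gap} is at most
\[
f(t_1,x_2,\bar w_2(z_2),p_2\sigma_2,k,u,v)
-f(t_2,x_2,\bar w_2(z_2),p_2\sigma_2,k,u,v)+o(1).
\]
For fixed $\eps$ these arguments stay in a compact set, and
$|t_1-t_2|\le C\sqrt\eta$. So this expression is $o(1)$ as well. Steps~3 and~4
contradict \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{subsuper} and Theorem~\ref{comp} give $\oW^*\le\uW_*$. Together
with \eqref{sandwich}, this shows that at each $(t,x)$
\[
\oW^*\le\uW_*\le\uW\le W\le\oW\le\oW^*\quad\text{a.s.}
\]
So $W$ is deterministic and equals both $\oW^*$ and $\uW_*$. It is therefore
continuous, has linear growth, and solves \eqref{lower} in the smooth sense. By
Lemma~\ref{test} it is a viscosity solution, and by Theorem~\ref{comp} it is the
only one of admissible growth. This proves (i) and (ii).

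The right side in (iii) is the lower value of the game with horizon $s$ and
terminal cost $W(s,\cdot)$. This game satisfies (H1) and (H2). By (i) and (ii),
its lower value is the only solution of linear growth of $H^-w=0$ on
$[0,s)\times\R^n$ with $w(s,\cdot)=W(s,\cdot)$. The restriction of $W$ is such a
solution, and (iii) follows.

For (iv), exchange the players and replace $\Phi$ and $f$ by $-\Phi$ and
$-f(t,x,-y,-z,-k,u,v)$. The new game satisfies (H1) and (H2), its cost is $-J$,
its lower value is $-W^+$, and its lower operator is
$\varphi\mapsto-H^+(-\varphi)$. So (i)--(iii) carry over to $W^+$. Under Isaacs'
condition, $W^+$ also solves \eqref{lower} in the smooth sense, and
Theorem~\ref{comp} gives $W^+=W$.
\end{proof}

\begin{remark}\label{reg}
Suppose that $\Phi$ is Lipschitz and $l$ does not depend on $x$. Then the term
with $K'$ is absent from the proof of Lemma~\ref{cost}(iii), and that proof gives
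$|W(t,x)-W(t,x')|\le C|x-x'|$. The DPP and Lemma~\ref{lin}, with the constant
$Y'=W(s,x)$, then give $|W(t,x)-W(s,x)|\le C\jb x\sqrt{s-t}$. These are the
auxiliary estimates in Lemma~3.3 and Theorem~3.2 of~\cite{BHL}. We do not claim
them when $l$ depends on $x$; see Example~\ref{ex2}.
\end{remark}

\section{Appendix: two counterexamples}

In both examples there are no controls, $n=\ell=1$, $\lambda$ is the unit mass at
$e=1$, and
\[
b(x)=x,\qquad\sigma=0,\qquad\gamma(x,e)=(1\wedge|e|)\,x .
\]
Thus (H1) holds with $\rho(e)=1\wedge|e|$, which also satisfies (H4.1)
of~\cite{BHL}. The gradient terms cancel:
$\mathcal Lw=\partial_tw+w(t,2x)-w(t,x)$. Hence a continuous function which is
$C^1$ in $t$ and solves the equation pointwise satisfies the inequalities of
Definition~\ref{visc}.

\begin{example}[Uniqueness in $\Theta$ can fail for unbounded $\gamma$]
Take $f=y$, $l=0$ and $\Phi=0$. The equation is $\partial_tw(t,x)+w(t,2x)=0$ with
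$w(T,\cdot)=0$, and $W=0$ solves it. Let $\phi_0(s)=e^{-1/s}$ for $s>0$ and
$\phi_0(0)=0$. Put $\phi_j=\phi_0^{(j)}$ for $j>0$, and
$\phi_j(s)=\int_0^s\phi_{j+1}$ for $j<0$. Then $\phi_j'=\phi_{j+1}$ and
$\phi_j(0)=0$ for all $j\in\mathbb Z$. For $j<0$ we have
$|\phi_j|\le T^{|j|}/|j|!$ on $[0,T]$. For $j\ge0$, Cauchy's estimate on the
circle of radius $s/2$ about $s$ gives
\[
|\phi_j(s)|\le j!\,(2/s)^je^{-2/(3s)}\le3^j(j!)^2 .
\]
Take a nonzero continuous function $\zeta$ with support in $(1,2)$, and put
\[
w(t,x)=\sum_{j\in\mathbb Z}\phi_j(T-t)\,\zeta(2^{-j}x).
\]
At each $x$ at most one term is nonzero. The function $w$ is continuous, smooth in
$t$, zero at time $T$, and not identically zero. A shift of the index shows that
$\partial_tw(t,x)=-w(t,2x)$. Finally $|w(t,x)|\le\exp(C\log|x|\log\log|x|)$ for
large $|x|$. So $w$ is a second solution in $\Theta$.
\end{example}

\begin{example}[$W$ need not be globally Lipschitz]\label{ex2}
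Take $f=k$, $l(x,e)=(1+\sin x)(1\wedge|e|)$ and $\Phi(x)=x$. The equation is
$\partial_tw+Qw=0$, where $Qw(x)=(2+\sin x)(w(2x)-w(x))$. The operator $Q$ is
bounded on the Banach space of continuous functions with finite norm
$\sup_x|w(x)|/\jb x$. By Theorem~\ref{main}(ii), $W(T-h,\cdot)=e^{hQ}\Phi$. Hence
\[
W(T-h,x)=x+h(2+\sin x)\,x+O(h^2\jb x).
\]
For a small fixed $h>0$, the difference between the values at $2\pi j+\pi/2$ and
$2\pi j-\pi/2$ tends to infinity with $j$.
\end{example}

\end{document}
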